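# Exact recovery of an unknown number of separated clusters by fuzzy C means: Weighting functions with the optimal imbalance exponent and convergence analysis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fuzzy clustering; Weighting function; Number of clusters; Imbalanced data; Convergence analysis

## Abstract

Fuzzy C Means (FCM) is normally told the number of clusters, and it tends to sacrifice small clusters to large ones. We show that for separated clusters both difficulties can be handled by using surplus prototypes and changing only the membership degree weighting function. The surplus prototypes then coincide, and the distinct prototypes of every global minimizer are exactly the cluster means.

We also determine how much separation this takes. Consider at most $K$ clusters ($K\ge2$ fixed), each holding a fraction at least $w$ of the data and each sufficiently close to a scaled copy of a bounded, compactly supported density $P$. With the best weighting function and number of prototypes, the separation needed for exact recovery is $w^{-1/q_*+o(1)}$ cluster radii as $w\to0$, where $q_*\ge2$ is an explicit index of $P$. For spherical clusters in dimension $d\ge3$ we have $q_*=d$. With one prototype per cluster, every weighting function needs order $w^{-1/2}$.

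Finally, for $d\ge2$, suitable weighting functions and sufficient separation, alternating optimization converges geometrically to the cluster means, whatever the ratios of the cluster sizes, provided that the prototypes start in the clusters and miss none of them.

## 1. Introduction

FCM [4,1] minimizes a sum of squared distances between data points and prototypes, each weighted by a power $u^m$ of a membership degree. Klawonn and Höppner [8] observed that other weights are possible, and that a positive slope at zero makes distant memberships vanish. Saha and Das [13] axiomatized the admissible weights as Consistent Membership-degree Weighting Functions (CMWFs) and studied subsequential convergence of Alternating Optimization (AO) for them. They were motivated by two failures of FCM: dense clusters attract the prototypes of sparse ones, and an outlier disturbs the solution even when it gets its own prototype. They closed by asking how the weighting function should be chosen for given data.

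The effect of unequal cluster sizes is well documented [19], and weights with a linear term have been used against it [7]. The number of clusters is usually treated as a separate problem. FCM is started with too many prototypes and is given a merging rule [6], a fusion penalty [10], or a sparsity penalty with pruning thresholds [15]. Prototypes merge spontaneously in deterministic annealing [12] and in similarity-based clustering [17], but at a length scale set by a temperature or a bandwidth. FCM has no such scale.

Within FCM, coincidence of prototypes has mostly been studied as a defect [16]. Yu et al. [18] found when the state with all prototypes at the data mean is locally stable, and Costa and Thompson [2] extended their criterion to general fuzzifier functions. Schwämmle and Jensen [14] used collapse on randomized data, and distances between centroids, to select parameters empirically. These are the closest works known to us. They do not give recovery guarantees for a data set with several clusters.

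Two requirements compete in such a guarantee:

1. The weighting function must be curved enough that no cluster is split, however many prototypes it receives.
2. It must be close enough to linear that different clusters do not interact.

The contributions of this article resolve this competition.

1. For every $c$ we construct a CMWF whose global minimizers recover any $k\le c$ sufficiently separated finite clusters, in any dimension. The only condition on shape is that no cluster is concentrated in small balls (Theorem 1). The separation is at least exponential in $c$, and for elongated clusters this is unavoidable (Theorem 5).
2. Our main result (Theorem 4) gives the optimal exponent of the imbalance, over all CMWFs and all numbers of prototypes, for every bounded, compactly supported cluster density and a fixed bound on the number of clusters. Whenever the exponent is below $1/2$, it is approached by shifted powers, which have a closed form membership update.
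3. For $d\ge2$ we prove geometric convergence of AO to the cluster means, from every start that lies in the clusters and misses none (Theorem 6). The separation does not depend on the cluster sizes, and it is polynomial in $c$ for spherical clusters with $d\ge3$.

Section 2 sets up the problem, Section 3 treats global minimizers, Section 4 treats the algorithm, and Section 5 concludes.

## 2. Clustering with surplus prototypes

### 2.1. Motivation

With one prototype per cluster, a small cluster competes for a prototype that could instead remove a constant fraction of the cost of a large cluster. With many prototypes, each one is worth little to the large cluster, so the small cluster obtains one much more easily. This helps only if the prototypes left in the large cluster do not split it. Whether they do depends on the weighting function.

### 2.2. Problem formulation

**Definition 1** ([13]). A CMWF is a continuous, strictly increasing, strictly convex function $g:[0,1]\to[0,1]$ that is differentiable on $(0,1)$ and has $g(0)=0$, $g(1)=1$. Derivatives at the endpoints are one-sided.

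For a finite multiset $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, the clustering problem is

$$\mathbf P:\quad\text{minimize }\sum_{i=1}^n\sum_{j=1}^c g(u_{ij})|x_i-z_j|^2,\qquad u_{ij}\ge0,\quad\sum_ju_{ij}=1,\quad z_j\in\mathbb R^d .$$

Minimizers exist, since projecting the prototypes onto the convex hull of $X$ does not increase the cost. For a tuple $Z$ of any length, write $|Z|^2=\sum_j|z_j|^2$, $D_j=|x-z_j|^2$, and

$$\varphi(x,Z)=\min_u\sum_jg(u_j)D_j,\qquad F_Q(Z)=\int\varphi(x,Z)\,dQ(x).$$

Transferring membership from $j$ to $l\ne j$ shows that an optimal $u$ satisfies

$$u_j>0\ \Longrightarrow\ g'(u_j)D_j\le g'(u_l)D_l.\tag{1}$$

Call $\rho=(g'(1)/g'(0))^{1/2}$ the *reach* of $g$. When it is finite, (1) and $g(u)\ge g'(0)u\ge u/\rho^2$ give

$$u_j>0\ \Longrightarrow\ |x-z_j|\le\rho\min_l|x-z_l|,\qquad\text{and}\qquad\varphi(x,Z)\ge\rho^{-2}\min_lD_l.\tag{2}$$

A point served by $M$ coincident prototypes at $z$ costs $e(M)|x-z|^2$, where

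$$e(M)=Mg(1/M).$$

The function $e$ is convex and strictly decreasing. Hence $\Delta(M)=e(M-1)-e(M)$ is positive and nonincreasing.

**Definition 2.** Let $X$ be divided into clusters $X_1,\dots,X_k$ with sizes $n_a$, means $\mu_a$ and radii $R_a=\max_{x\in X_a}|x-\mu_a|$. Put $R=\max_aR_a>0$, and let $S\ge1$.

1. $X$ is *$w$-balanced* if $n_a\ge wn$ for all $a$.
2. $X$ is *$S$-separated* if $|\mu_a-\mu_b|\ge SR$ for all $a\ne b$.
3. A pair $(U,Z)$ *recovers the clusters* if every prototype is one of the means, and points of $X_a$ have positive membership only in prototypes located at $\mu_a$.

A recovering solution has exactly $k$ distinct prototypes. Adding the membership columns of equal prototypes gives the true partition.

**Definition 3.** A *shape* is a probability law $P$ on $\mathbb R^d$ with bounded density, mean zero, and $\max\{|x|:x\in\operatorname{supp}P\}=1$. A cluster $X_a$ with $R_a>0$ has *shape $P$ up to $\varepsilon$* if, after an orthogonal transformation, the empirical law of $(X_a-\mu_a)/R_a$ is within Wasserstein distance $W_1\le\varepsilon$ of $P$.

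Independent samples from a translated, rotated and scaled copy of $P$ almost surely have this property once they are large enough. We write $\mathbb E$ for expectation under $P$, put $\sigma^2=\mathbb E|x|^2$, and let $B$ be the closed unit ball.

**Definition 4.** A pair $(g,c)$ is *$(P,K,w,S)$-exact* if, for some $\varepsilon>0$, every global minimizer of $\mathbf P$ recovers the clusters of every $w$-balanced, $S$-separated data set with $1\le k\le K$ clusters of shape $P$ up to $\varepsilon$. Let $S_*(P,K,w)$ be the infimum of the $S$ for which an exact pair exists.

Neither $g$ nor $c$ may depend on $k$.

**Definition 5.** Put $I_q(z)=\mathbb E\big[|x|^q|x-z|^{2-q}\big]$. The *cohesion index* of $P$ is

$$q_*=\sup\{q\ge2:\ I_q(z)\le\sigma^2\text{ for all }z\in\mathbb R^d\}.$$

The value $q=2$ always qualifies. We also use the largest eigenvalue $\lambda\ge1/d$ of $\mathbb E[xx^T/|x|^2]$, the quantity in the local criterion of [18].

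### 2.3. Two examples of CMWF

**Example 1 (staircase).** For $c\ge2$ and $0<\delta\le1$, put

$$L=2\log(3/\delta),\qquad\rho_0=(3/\delta)^{2c},\qquad h=\delta/(128c^2\rho_0^2).$$

Let $\chi(t)=\max(-1,\min(t,1))$. Define $g$ by $g(0)=0$, $g(1)=1$ and

$$\log g'(u)=\text{const}+u+L\sum_{M=2}^c\chi\Big(\frac{u-1/M}{h}\Big).$$

This is a CMWF with reach at most $e^{cL}=\rho_0$. It bends sharply at each $1/M$, and it is smooth with $g''>0$ near these points.

**Example 2 (shifted power).** For $m>1$, $0<\eta<1$ and $\theta=\eta/c$, put

$$g(u)=\frac{(u+\theta)^m-\theta^m}{N},\qquad N=(1+\theta)^m-\theta^m\ge1 .$$

Here $\rho^2=(1+1/\theta)^{m-1}\le(2c/\eta)^{m-1}$. If $0<D_1\le\dots\le D_c$, the optimal memberships are

$$u_j=\big(\tau D_j^{-1/(m-1)}-\theta\big)_+,\qquad\tau=\min_l\frac{1+l\theta}{\sum_{j\le l}D_j^{-1/(m-1)}} .$$

The case $m=2$ is the polynomial fuzzifier of [8]. For $M\le c$ we will use the substitution

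$$b=1/M+\theta,\qquad v=\frac{u+\theta}{b},\qquad\vartheta=\frac\theta b\le\eta,\qquad g(u)=\frac{b^m}{N}(v^m-\vartheta^m).\tag{3}$$

### 2.4. The AO algorithm

**Algorithm 1** ([13], without a stopping rule). From the initial prototypes, repeat:

1. Give each point optimal memberships.
2. Replace $z_j$ by $\sum_ig(u_{ij})x_i/\sum_ig(u_{ij})$. Leave $z_j$ unchanged if the denominator is zero.

## 3. Recovery analysis of clustering with CMWF

### 3.1. Two preliminary lemmas

**Lemma 1.** *Let $P$ be a shape.*

1. *$2\le q_*\le\max(2,1/\lambda)$.*
2. *If $2<q<q_*$, there is $\kappa>0$ such that $I_q(z)\le\sigma^2-\kappa|z|^2$ on $B$.*
3. *If $P$ is spherically symmetric and $d\ge3$, then $q_*=d$.*

**Proof.** Suppose that $q>2$ and $I_q\le\sigma^2=I_q(0)$. For a unit vector $\zeta$, consider

$$t^{-2}|x|^q\big(|x-t\zeta|^{2-q}+|x+t\zeta|^{2-q}-2|x|^{2-q}\big).$$

By convexity of $s\mapsto s^{1-q/2}$, this is at least $-(q-2)$. As $t\to0$ it tends to $(q-2)(q\langle x,\zeta\rangle^2/|x|^2-1)$. Its expectation is nonpositive, so Fatou's lemma gives $q\lambda\le1$. This proves the first claim.

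For the second, choose $q'>q$ with $I_{q'}\le\sigma^2$. Jensen's inequality under the law $|x|^2dP/\sigma^2$ gives

$$I_q(z)/\sigma^2\le\big(I_{q'}(z)/\sigma^2\big)^{(q-2)/(q'-2)}\le1 .$$

The first inequality is strict for $z\ne0$, since the level sets of $|x|/|x-z|$ are null. Moreover $q<q'\le1/\lambda\le d$. Thus $|y|^{2-q}$ has locally integrable second derivatives, and $I_q$ is $C^2$ because the density is bounded. At zero its gradient is $(q-2)\mathbb Ex=0$, and its Hessian $(q-2)(q\,\mathbb E[xx^T/|x|^2]-\mathrm{Id})$ is negative definite. Compactness of $B$ gives $\kappa$.

Finally, Newton's theorem [9] says that the mean of $|x-z|^{2-d}$ over $|x|=r$ is $\max(r,|z|)^{2-d}$. Hence $I_d\le\sigma^2$ for spherical $P$, and the first claim gives $q_*=d$. □

The next lemma passes from a shape to finite clusters. Its error is quadratic in $Z$, which is why prototypes will coincide exactly.

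**Lemma 2.** *Let $H(x,Z)$ be continuous on $\mathbb R^d\times(\mathbb R^d)^M$, jointly positively homogeneous of degree two, and $C^2$ near every $(x,0)$ with $x\ne0$. Suppose that $H(x,0)=0$ and that $\nabla_ZH(x,0)$ is linear in $x$. Given a shape $P$ and $\kappa>0$, there is $\varepsilon>0$ such that every mean-zero law $Q$ on $B$ with $W_1(P,Q)\le\varepsilon$ satisfies*

$$\Big|\int H(x,Z)\,d(Q-P)\Big|\le\kappa|Z|^2\qquad(Z\in B^M).$$

**Proof.** The term $\langle\nabla_ZH(x,0),Z\rangle$ integrates to zero under both laws, so we subtract it. Then $|H|\le C|Z|^2$ everywhere. For small $|Z|/|x|$ this follows from Taylor's formula on $|x|=1$ and homogeneity. Otherwise it follows from continuity and homogeneity.

Suppose that $Q_i\to P$ and $Z_i\ne0$ violate the conclusion. Pass to a subsequence along which $Z_i$ and $Z_i/|Z_i|$ converge. The functions $H(\cdot,Z_i)/|Z_i|^2$ are uniformly bounded. They converge locally uniformly on $\{x\ne0\}$ to a continuous function, by Taylor's formula if $Z_i\to0$ and by continuity otherwise. Since $P(\{0\})=0$, their integrals against $Q_i$ and $P$ have the same limit, a contradiction. □

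### 3.2. Clusters of arbitrary shape

**Lemma 3.** *Let $g$ be the staircase, $2\le M\le c$, and $Z\in(\mathbb R^d)^M$ with $r=\max_j|z_j|>0$. For a point $x$ with optimal memberships $u$, put $t=\min_j|x-z_j|$ and $a_j=g(u_j)/g(1/M)$. Then $\sum_ja_j\ge M$ and $\sum_ja_jD_j\le\sum_jD_j$. If $t>\delta r$, then*

$$|a_j-1|\le\frac{\delta r}{32ct}.\tag{4}$$

**Proof.** The first inequality is Jensen's. The second compares $u$ with uniform memberships.

All distances lie in $[t,t+2r]$. So for $t>\delta r$, the number $\ell=\log(\max D_j/\min D_j)$ satisfies $\ell<L$ and $\ell\le4r/t$. Since $\min u_j\le1/M\le\max u_j$, (1) gives $|\log g'(u_j)-\log g'(1/M)|\le\ell$ for all $j$. The definition of $g$ then forces $|u_j-1/M|\le h\ell/L\le h\ell$. Therefore

$$|a_j-1|\le\frac{g'(1)h\ell}{g'(0)/M}\le\frac{4c\rho_0^2hr}{t},$$

which is (4). □

**Theorem 1.** *Let $g$ be the staircase with parameters $c,\delta$. Let $X$ have $k\le c$ clusters and be $w$-balanced and $S$-separated, with $S\ge9(3/\delta)^{4c}w^{-1/2}$. Suppose that, for each $a$, no closed ball of radius $\delta R_a$ contains more than $n_a/(36c^2)$ points of $X_a$. Then every global minimizer of $\mathbf P$ recovers the clusters.*

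**Proof.** First take a single cluster, normalized to mean zero and radius one, with empirical law $Q$. Let $2\le M\le c$ and $0\ne Z\in B^M$, and use the notation of Lemma 3. If $t>\delta r$, then

$$\sum_j(1-a_j)D_j\le\sum_j|1-a_j|(D_j-t^2)\le\frac{\delta r}{32t}(4rt+4r^2)\le\frac{r^2}4 .$$

If $t\le\delta r$, the left side is at most $9Mr^2$, and such points have mass at most $M/(36c^2)$. Since $F_Q(0)=g(1/M)\int M|x|^2dQ$ and $Q$ has mean zero, we obtain

$$F_Q(Z)-F_Q(0)\ge g(1/M)\big(|Z|^2-r^2/2\big)>0.\tag{5}$$

Now take a global minimizer for $X$. Its cost is at most $nR^2$, so by (2) each cluster has a point within $\rho_0R/\sqrt w$ of a prototype. Every data point is then within $3\rho_0R/\sqrt w$ of a prototype. By (2) again, a prototype receiving membership from $X_a$ lies within $4\rho_0^2R/\sqrt w$ of $\mu_a$. Hence no prototype serves two clusters.

The prototypes serving $X_a$ are weighted means of $X_a$, so they lie within $R_a$ of $\mu_a$. If there is only one, it equals $\mu_a$. If there are several, they all equal $\mu_a$ by (5). A prototype serving no cluster could be moved to $\mu_1$, which would lower the cost because $e$ is strictly decreasing. So there is no such prototype. □

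### 3.3. Recovery of small clusters

Let $2<q<q_*$ and $m=q/(q-2)$, and let $g$ be the shifted power, extended to $[0,2]$ by its formula. For $1\le M\le c$, define

$$\psi_M(x,z)=\max_{0\le u\le2}\big[g'(1/M)\,u\,|x|^2-g(u)|x-z|^2\big].$$

This is a Lagrangian certificate, analogous to the gradient function for mixture likelihoods [11]. For a tuple $Z$ of any length,

$$\varphi(x,Z)\ge g'(1/M)|x|^2-\sum_j\psi_M(x,z_j),\qquad g'(1/M)|x|^2-M\psi_M(x,0)=e(M)|x|^2.\tag{6}$$

Also $\psi_M(x,z)=0$ when $|x-z|\ge\rho|x|$.

**Lemma 4.** *Let $\eta$ be sufficiently small in terms of $P$ and $q$ only. For every $c$ there is $\varepsilon>0$ with the following property. For all $M\le c$ and all mean-zero laws $Q$ on $B$ with $W_1(P,Q)\le\varepsilon$, the function $z\mapsto\int\psi_M(x,z)\,dQ$ has its unique maximum at zero.*

**Proof.** Substitute (3) and maximize over all $v\ge0$. This gives

$$Nb^{-m}\psi_M(x,z)\le(m-1)|x|^q|x-z|^{2-q}-m\vartheta|x|^2+\vartheta^m|x-z|^2 ,$$

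with equality near each $(x,0)$, $x\ne0$. By Lemma 1, for $z\in B$,

$$Nb^{-m}\,\mathbb E[\psi_M(x,z)-\psi_M(x,0)]\le-\big((m-1)\kappa-\eta^m\big)|z|^2 .$$

Choose $\eta^m<(m-1)\kappa$. Lemma 2 applies to $H=\psi_M(x,z)-\psi_M(x,0)$, whose gradient at $z=0$ is $2g(1/M)x$. This proves the claim on $B$. Projecting an exterior $z$ onto the unit sphere does not decrease $\psi_M(x,z)$ for $x\in B$, so the claim holds everywhere. □

**Theorem 2.** *Let $P$ be a shape, $2<q<q_*$ and $m=q/(q-2)$, and fix $\eta$ as in Lemma 4. For every $K$ there is $C$, independent of $c$ and $w$, such that the shifted power with $c\ge2K$ prototypes is $(P,K,w,S)$-exact whenever*

$$S^2\ge C\Big(c^{m-1}+\frac1{wc}\Big).$$

*In particular, with $c=\lceil2Kw^{-1/m}\rceil$, a separation of order $w^{-1/q}$ suffices.*

**Proof.** Choose $C$ so that the hypothesis implies

$$S^2>16\rho^2\big(1+m(3K/c)^m/w\big).\tag{7}$$

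Given $Z$, let $M_a$ count the prototypes in the open ball of radius $SR/2$ about $\mu_a$. These balls are disjoint, so $\sum M_a\le c$. Define

$$E_a(M)=e(M)\sum_{x\in X_a}|x-\mu_a|^2\quad(M\ge1),\qquad E_a(0)=\frac{n_aS^2R^2}{16\rho^2}.$$

We claim that the cost of $X_a$ is at least $E_a(M_a)$. For $M_a=0$ this follows from (2). For $M_a\ge1$, normalize the cluster and apply (6) with $M=M_a$. Prototypes outside its ball contribute nothing, since $S/2\ge\rho+1$. Lemma 4 gives the claim, with equality only if all $M_a$ prototypes are at $\mu_a$.

Now minimize $\sum_aE_a(M_a)$ over nonnegative integers with sum at most $c$. Each $E_a$ is strictly decreasing, so an optimal allocation has sum $c$. Suppose that it has $M_{a'}=0$. Some $M_a$ is at least $c/K\ge2$, and we move one unit from $a$ to $a'$. Since

$$-e'(y)\le g'(1/y)/y\le m(1/y+\theta)^m,$$

the term $E_a$ rises by at most $nR^2m(3K/c)^m$. The term $E_{a'}$ falls by at least $wnR^2(S^2/(16\rho^2)-1)$, which is larger by (7). Thus every optimal allocation has all $M_a\ge1$.

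The value of such an allocation is attained by placing $M_a$ prototypes at each $\mu_a$. Every global minimizer therefore has an optimal allocation and gives equality in the claim. So all its prototypes are at the means, and each mean has one. Memberships between different clusters vanish by (2).

The last assertion follows from $(m-1)/m=2/q$. □

### 3.4. Lower bounds for every weighting function

In this subsection $g$ is an arbitrary CMWF. We assume that $(g,c)$ is $(P,K,w,S)$-exact with $K\ge2$ and $w\le1/2$, so that $c\ge2$. Let $Y$ denote a finite cluster with mean zero, radius one and empirical law as close to $P$ as we wish. Put $V=\sum_{y\in Y}|y|^2$.

**Lemma 5.** *For every $M\le c$ and every $Z\in(\mathbb R^d)^M$,*

$$F_P(Z)\ge e(M)\sigma^2.\tag{8}$$

*Moreover $\Delta(c)\ge\gamma e(c)/c$, where $\gamma>0$ depends only on $P$.*

**Proof.** For $M=c$, apply exactness to $Y$ alone and let its law tend to $P$.

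For $M<c$, use the two clusters $Y$ and $tY+\mu$, with $|\mu|$ large and $t^2=\Delta(M+1)/\Delta(c-M+1)$. Since $\Delta$ is nonincreasing, $M$ minimizes the convex sequence $e(j)+t^2e(c-j)$ on $1\le j\le c-1$. By exactness, the optimal cost is thus at least $V(e(M)+t^2e(c-M))$. Compare it with serving $Y$ by $Z$ and the other cluster by $c-M$ prototypes at $\mu$. This gives $\sum_{y\in Y}\varphi(y,Z)\ge e(M)V$, and (8) follows in the limit.

Fix $z\ne0$ in the support of $P$, and put $\gamma=\sigma^{-2}\,\mathbb E(|x|^2-|x-z|^2)_+>0$. Place one prototype at $z$ and $c-1$ at zero. Give uniform memberships to points nearer to $z$, and serve all other points from zero. Then (8) yields $\Delta(c)\sigma^2\ge g(1/c)\gamma\sigma^2$. □

The key step is that a weighting function which never splits $P$ must grow at least like a power.

**Lemma 6.** *Let $q>q_*$ and $m=q/(q-2)$. There is $\kappa>0$, depending only on $P$ and $q$, such that*

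$$e(M)\ge\kappa\,(c/M)^{m-1}e(c)\qquad(1\le M\le c).$$

**Proof.** Put $f(y)=\log g(e^y)$ and $y_1=-\log c$. We first find $T,\beta>0$, depending only on $P$ and $q$, with the following property.

$(*)$ For every $a\in[1,m]$ and $y\in[y_1,-T]$, some $y'$ with $|y'-y|\le T$ satisfies $f(y')\ge f(y)+a(y'-y)+\beta$.

Fix $a$. There are a point $z$ and a bounded function $v\ge0$ such that

$$\mathbb E\big[av|x|^2-v^a|x-z|^2\big]>(a-1)\sigma^2.\tag{9}$$

For $a=1$, take the $z$ of Lemma 5 and let $v$ be the indicator of $|x-z|<|x|$. For $a>1$, we have $q_a=2a/(a-1)\ge q>q_*$, so $I_{q_a}(z)>\sigma^2$ for some $z$. The choice $v=(|x|/|x-z|)^{2/(a-1)}$ makes the left side of (9) equal to $(a-1)I_{q_a}(z)$. By monotone convergence, a truncation of this $v$ satisfies (9).

For small $\alpha>0$, put $\tilde v=(1-\alpha v)/(1-\alpha)\ge0$ and

$$J(\alpha)=\mathbb E\big[\alpha v^a|x-z|^2+(1-\alpha)\tilde v^a|x|^2\big].$$

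Then $J(0)=\sigma^2$, and $J'(0)<0$ by (9). So $J\le J_0<\sigma^2$ on some interval $[\alpha_0,2\alpha_0]$ with $\alpha_0>0$.

Let $y\in[y_1,-T]$, $u=e^y$ and $M=\lfloor1/u\rfloor\le c$. If $T$ is large, the interval contains an $\alpha$ with $\alpha M$ an integer. Place $\alpha M$ prototypes at $z$ with memberships $v/M$, and the rest at zero with memberships $\tilde v/M$. By (8),

$$\sigma^2g(u)\le\sigma^2g(1/M)\le\mathbb E\big[\alpha g(v/M)|x-z|^2+(1-\alpha)g(\tilde v/M)|x|^2\big].$$

If $(*)$ failed at $y$, monotonicity of $g$ would give $g(su)\le e^\beta(s^a+e^{-T})g(u)$ for $0\le s\le e^T$. Since $1/M\le(1+1/M)u$, for large $T$ we would obtain

$$\sigma^2\le e^\beta\big[(1+1/M)^aJ_0+e^{-T}(\sigma^2+|z|^2)\big].$$

As $M\ge e^T-1$, this is false for large $T$ and small $\beta$. So $(*)$ holds for this $a$. With $\beta/2$ in place of $\beta$, it holds for all exponents within $\beta/(2T)$ of $a$. The property survives increasing $T$ and decreasing $\beta$, so compactness of $[1,m]$ proves $(*)$.

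We now compare $f$ with a barrier. Define $p$ by $p(y_1)=0$ and

$$p'(y)=\min\{m,\ 1+\beta(y-y_1)_+/T^2\}.$$

Fix $y_2\in[y_1,0]$. Since $g(u)/u$ is increasing, $f-p$ increases on $(-\infty,y_1]$. Its maximum over $(-\infty,y_2]$ is therefore attained at some $y_0\in[y_1,y_2]$.

Suppose that $y_0\le y_2-T$, and apply $(*)$ at $y_0$ with $a=p'(y_0)$. The resulting $y'\le y_2$ has $p(y')\le p(y_0)+a(y'-y_0)+\beta/2$, so $f-p$ is larger at $y'$ than at $y_0$. This is impossible. Hence $y_0>y_2-T$, and

$$f(y_2)\ge f(y_0)\ge f(y_1)+p(y_0)\ge f(y_1)+m(y_2-y_1)-C,$$

where $C$ depends only on $m,T,\beta$. Taking $y_2=-\log M$, for any $M\le c$, proves the lemma. □

**Theorem 3.** *For every shape $P$ and $q>q_*$ there is $\kappa>0$ such that every $(P,K,w,S)$-exact pair with $K\ge2$ and $w\le1/2$ satisfies*

$$S\ge\kappa w^{-1/q}\qquad\text{and}\qquad S^2\ge\frac{\kappa}{wc}.$$

**Proof.** Choose $Y$ with $V\ge\sigma^2|Y|/2$. Let $X_1$ consist of $r=\lfloor1/w\rfloor-1\ge1/(3w)$ copies of $Y$, and let $X_2=Y+\mu$ with $|\mu|=S$. A global minimizer has $M$ prototypes at $\mu$ and $c-M$ at zero, where $1\le M<c$. Comparing it with all prototypes at zero gives

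$$rVe(c-M)+Ve(M)\le e(c)\big(rV+V+|Y|S^2\big).$$

We have $e(M)\ge e(c)$, and $e(c-M)-e(c)\ge M\Delta(c)\ge\gamma Me(c)/c$ by Lemma 5. Hence

$$M/c\le CwS^2,\tag{10}$$

with $C$ depending only on $P$. This gives the second bound.

Some point of $X_2$ is at distance one from $\mu$. Its memberships are $1/M$ in the prototypes at $\mu$ and zero in the others. So (1) gives $g'(1/M)\le g'(0)(S+1)^2$. By convexity, $g'(1/M)\ge e(M)$ and $g'(0)\le e(c)$. With $m=q/(q-2)$, Lemma 6 and (10) yield

$$4S^2\ge e(M)/e(c)\ge\kappa'(wS^2)^{-(m-1)}.$$

Since $(m-1)/(2m)=1/q$, the first bound follows. □

**Theorem 4 (the optimal imbalance exponent).** *For every shape $P$, in every dimension, and every fixed $K\ge2$,*

$$\lim_{w\to0}\frac{\log S_*(P,K,w)}{\log(1/w)}=\frac1{q_*}.$$

*For spherically symmetric $P$ and $d\ge3$, the limit is $1/d$.*

**Proof.** Theorem 3 gives the lower bound. If $q_*>2$, Theorem 2 gives the upper bound.

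If $q_*=2$, use Theorem 1 with $c=K$. Choose $\delta$ so that balls of radius $2\delta$ have $P$-mass at most $1/(72K^2)$, and put $\varepsilon=\delta/(72K^2)$. Under a law within $\varepsilon$ of $P$, a ball of radius $\delta$ has mass at most $1/(72K^2)+\varepsilon/\delta=1/(36K^2)$. Thus $S_*=O(w^{-1/2})$.

The spherical case follows from Lemma 1. □

**Remark.** Suppose instead that we know $k=2$ and take $c=2$. On the data in the proof of Theorem 3, a recovering solution costs $(r+1)V$ for every $g$. Move the second prototype to the point $z$ of Lemma 5 and use crisp memberships. This saves at least $\gamma rV/2$ on $X_1$ and loses at most $|Y|S^2$ on $X_2$. Recovery therefore needs $S$ of order at least $w^{-1/2}$. Whenever $q_*>2$, surplus prototypes do better than the correct number by a power of $w$.

We next show that the exponential factor in Theorem 1 cannot be made polynomial.

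**Theorem 5.** *If $\lambda>1/2$, there is $\beta>0$, depending only on $P$, such that $S_*(P,K,w)\ge e^{\beta K}$ for all sufficiently large $K$ and all $w\le1/K$.*

**Proof.** Let $(g,c)$ be exact, so that $c\ge K$. Choose $s\ge1$ with $\nu=1+1/s<2\lambda$, and put $p(y)=(1-y/s)^{-s}$. Then $p(0)=p'(0)=1$ and $p''(0)=\nu$. Let $\zeta$ be a unit eigenvector for $\lambda$. Put $\xi(x)=2\langle x,\zeta\rangle/(\nu|x|^2)$ for $|x|>r_0$ and $\xi(x)=0$ otherwise, and define

$$J(t,\tau)=\tfrac12\mathbb E\big[p(\tau+t\xi)|x-t\zeta|^2+p(\tau-t\xi)|x+t\zeta|^2\big].$$

Expansion gives $J(t,0)=\sigma^2+C_0t^2+O(t^3)$, where $C_0\to1-2\lambda/\nu<0$ as $r_0\to0$. We may therefore fix $r_0,t$ and $0<\tau\le1/4$ with $|t\xi|\le1/4$ and $J(t,\tau)<\sigma^2$.

Put $v_0=2(s+1)/c$ and take $v\in[v_0,2v_0]$, which is small for large $K$. Let $\mathcal L=\{1/2,1/4,1/6,\dots\}$, and let $u_0=1/M$ maximize $g(u)(v-u)^s$ over $\mathcal L\cap(0,v)$. This function increases on $(0,v/(s+1)]$, so $u_0\ge v/(2s+2)$. In particular $M\le c$, and $\ell=(v-u_0)/s\le4u_0$. Maximality says that

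$$g(u)\le g(u_0)\,p\big((u-u_0)/\ell\big)\qquad(u\in\mathcal L,\ u<v).\tag{11}$$

Rounding any $u\in(0,v]$ up to $\mathcal L$ increases it by at most $4v^2$.

Suppose that $4v^2\le\tau\ell$. Place $M/2$ prototypes at each of $\pm t\zeta$, with memberships $u_0\pm t\xi\ell\ge0$. Rounded up, these are at most $u_0+\ell/2<v$. By (11) the cost is at most $e(M)J(t,\tau)$, contradicting (8).

Hence $v-u_0<Av^2$ with $A=4s/\tau$. Rounding up once more and using (11) gives

$$g\big(v-(2A+4)v^2\big)\le2^{-s}g(u_0)\le g(v)/2 .$$

Iterating across $[v_0,2v_0]$ yields $g(2v_0)\ge2^{\beta'c-1}g(v_0)$, where $\beta'>0$ depends only on $P$.

Finally, take $K$ translates of $Y$ at spacing $S$ on a line. One of them receives $M\le c/K$ prototypes, and $1/M\ge2v_0$ for large $K$. As in Theorem 3,

$$(S+1)^2\ge\frac{g'(1/M)}{g'(0)}\ge\frac{g(2v_0)}{2g(v_0)}\ge2^{\beta'K-2}.\qquad\square$$

## 4. Convergence analysis

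For a law $Q$ on $B$, define

$$G_Q(Z)=\Big(\int g(u_j)(z_j-x)\,dQ\Big)_j ,$$

where $u$ is optimal for $(x,Z)$. The integrand is continuous and does not depend on the choice of $u$. Indeed, $u$ is unique and continuous when all $D_j>0$, while $|g(u_j)(z_j-x)|^2\le\varphi(x,Z)\le\min_lD_l$ handles the other points. By Danskin's theorem on differentiating a minimum over a compact set [3], $\nabla F_Q=2G_Q$.

We consider two settings.

- **(A)** $d\ge2$, $P$ is any shape, and $g$ is the staircase with $\delta$ sufficiently small in terms of $P$ and $c$.
- **(B)** $d\ge3$, $P$ is a spherically symmetric shape, and $g$ is the shifted power with $m>d/(d-2)$ and $\eta$ sufficiently small in terms of $P$ and $m$ only.

**Lemma 7.** *In either setting there are $\varepsilon>0$ and $0<\kappa<1$ such that*

$$\langle G_Q(Z),Z\rangle\ge\kappa|Z|^2\tag{12}$$

*for all $M\le c$, all $Z\in B^M$, and all mean-zero laws $Q$ on $B$ with $W_1(P,Q)\le\varepsilon$.*

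**Proof.** For $M=1$ we have $G_Q(Z)=Z$, so let $M\ge2$. Since $g$ is smooth with $g''>0$ near $1/M$, the implicit function theorem makes $u$ smooth near each $(x,0)$, $x\ne0$. Lemma 2 thus applies to $H=\sum_jg(u_j)\langle z_j-x,z_j\rangle$, whose gradient in each $z_j$ at $Z=0$ is $-g(1/M)x$. It suffices to prove (12) for $Q=P$ and $Z\ne0$.

*Setting (A).* In the notation of Lemma 3,

$$\frac{\langle G_P(Z),Z\rangle}{g(1/M)}\ge|Z|^2-r\,\mathbb E\sum_j|a_j-1|\,|x-z_j| .$$

For $t>\delta r$, (4) bounds the sum by $\delta r(t+2r)/(32t)\le r/8$. For $t\le\delta r$, we have $|a_j-1|D_j\le\sum_lD_l\le9cr^2$, so the sum is at most $9c^2r/t$. If $\Lambda$ bounds the density of $P$, then

$$\mathbb E[t^{-1};\,t\le\delta]\le c\Lambda\int_{|y|\le\delta}|y|^{-1}dy ,$$

which tends to zero with $\delta$ because $d\ge2$. For small $\delta$ the subtracted term is therefore at most $r^2/2\le|Z|^2/2$.

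*Setting (B).* Put $q=2m/(m-1)<d$. We use inversion in the unit sphere, as in the Kelvin transform. Define

$$A_j(y)=1-2\langle y,z_j\rangle+|y|^2|z_j|^2,\qquad f(y)=\min\Big\{\sum_jv_j^mA_j(y):\ v_j\ge\vartheta,\ \sum_jv_j=M\Big\}.$$

For a unit vector $\omega$ and $0<s\le1$, we have $|s\omega-tz_j|^2=s^2A_j(t\omega/s)$. So (3) gives

$$Nb^{-m}\varphi(s\omega,tZ)=s^2f(t\omega/s)-\vartheta^m\sum_j|s\omega-tz_j|^2.\tag{13}$$

Writing $\nabla^2$ for the Laplacian, we have $\nabla^2A_j=2d|z_j|^2$ and $|\nabla A_j|^2=4|z_j|^2A_j$.

Off the finitely many zeros of the $A_j$, the minimizer is $v_j=\max(\vartheta,\tau A_j^{-1/(m-1)})$, with $\tau$ fixed by the sum constraint. The number $\tau$ is monotone and homogeneous in $(A_j)$, so $\tau$ and the $v_j$ are locally Lipschitz. Also $\nabla f=\sum_jv_j^m\nabla A_j$.

At a point of differentiability, $\nabla v_j=0$ if $v_j=\vartheta$. Let $\mathcal J$ be the set of the other indices, put $\ell_j=\nabla\log A_j$, and let $\bar\ell$ be the mean of the $\ell_j$ over $\mathcal J$ with weights $v_j$. Differentiating the constraint gives $\nabla v_j=v_j(\bar\ell-\ell_j)/(m-1)$ on $\mathcal J$. Since $v_j^{m-1}A_j=\tau^{m-1}$ there, almost everywhere

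$$\nabla^2f=2d\sum_jv_j^m|z_j|^2+\frac q2\,\tau^{m-1}\sum_{j\in\mathcal J}v_j\big(|\bar\ell|^2-|\ell_j|^2\big)\ \ge\ 2(d-q)\sum_jv_j^m|z_j|^2 .$$

For $|y|\le1/2$, all $A_j$ lie in $[1/4,9/4]$. As $\max_jv_j\ge1$, it follows that every $v_j^m\ge3^{-q}$ there.

Apply the divergence theorem on the ball of radius $1/s$, for any $s$ whose boundary sphere avoids the zeros of the $A_j$. Interior zeros can be excised at no cost, because $\nabla f$ is locally bounded. The ball $|y|\le1/2$ occupies a fraction $(s/2)^d$ of the volume, so

$$\frac d{dt}\Big|_{t=1}\operatorname{mean}_\omega\,s^2f(t\omega/s)\ \ge\ 2(1-q/d)\,3^{-q}(s/2)^d\,|Z|^2 .$$

Average (13) over the radial law of $P$ to obtain

$$Nb^{-m}\langle G_P(Z),Z\rangle\ge\big[(1-q/d)\,3^{-q}2^{-d}\,\mathbb E|x|^d-\eta^m\big]|Z|^2 .$$

The bracket is positive for small $\eta$, independently of $M$ and $c$. □

**Theorem 6.** *Assume (A) or (B), and take $\varepsilon,\kappa$ from Lemma 7. Let $X$ be $S$-separated with $S>2\rho+2$, and let each cluster either have shape $P$ up to $\varepsilon$ or be a single point. Start Algorithm 1 with at most $c$ prototypes, all in the balls $B_a=\mu_a+R_aB$ and at least one in each ball. Then memberships between different clusters vanish at every iteration, and a prototype starting in $B_a$ satisfies*

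$$|z_j^{(t)}-\mu_a|^2\le c\kappa^{-1}(1-\kappa^2)^tR_a^2 .$$

*No balance condition is needed. In setting (B), the required separation is $O(c^{(m-1)/2})$.*

**Proof.** A point of $X_a$ is within $2R$ of a prototype in $B_a$, and farther than $2\rho R$ from prototypes in the other balls. By (2), it gives the latter no membership. Each update therefore keeps every prototype in its ball. By induction, the algorithm runs independently on the clusters, and there is nothing more to prove for a single point.

Normalize any other cluster, with empirical law $Q$ and prototypes $Z\in B^M$. Put $E(Z)=F_Q(Z)-F_Q(0)$. Integrating (12) along the segment from zero to $Z$, and comparing with uniform memberships, gives

$$\kappa|Z|^2\le E(Z)\le|Z|^2 .$$

Let $W_j=\int g(u_j)\,dQ\le1$. The prototype update lowers the objective by

$$\sum_{j:W_j>0}|G_Q(Z)_j|^2/W_j\ \ge\ |G_Q(Z)|^2\ \ge\ \kappa^2|Z|^2\ \ge\ \kappa^2E(Z).$$

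The next membership update does not raise it. Thus $E$ shrinks by a factor $1-\kappa^2$ at every iteration, starting from a value at most $c$. □

Farthest-first traversal [5] with $c\ge k$ supplies such a start. Since $S>4$, the farthest data point lies in a cluster without a prototype for as long as one exists.

Under its hypotheses, Theorem 6 removes both failures that motivated [13]. A dense cluster does not move the prototypes of a sparse one, and a separated outlier with its own prototype leaves all other iterates unchanged. For $d\ge5$, setting (B) includes the polynomial fuzzifier of [8], at separation $O(\sqrt c)$. Theorems 2 and 6 also allow the clusters to have different shapes from a finite list, each meeting the hypotheses: take the smallest of the constants $\eta,\delta,\varepsilon,\kappa$.

## 5. Conclusion

For exact recovery of separated, unequal clusters, the choice of weighting function is governed by the cohesion index of the cluster shape. If $q_*>2$, one should use surplus prototypes and a shifted power with exponent slightly above $q_*/(q_*-2)$. No other CMWF improves on the limiting imbalance exponent $1/q_*$. If $q_*=2$, the staircase still determines the number of clusters and attains the optimal exponent $1/2$.

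These results describe what the FCM objective and its standard algorithm can do. At the separations considered, linkage methods also find the clusters. The lower bounds concern exact recovery, and we do not know whether they persist when small memberships between different clusters are allowed. Outside Theorem 1, the tolerance $\varepsilon$, and hence the required cluster size, depends on $c$ and is not explicit. Explicit sample sizes, overlapping clusters, and global convergence for shifted powers on nonspherical shapes remain open.
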